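# THE SHARP COST OF UNEQUAL STEP-SIZES IN DIFFUSION LEARNING OVER STRONGLY MONOTONE MULTI-TEAM GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This work determines how the moment bounds for the multi-team diffusion algorithm m-ATC-ITC depend on the spread of the step-sizes. Suppose the game gradient is $\nu$-strongly monotone and $L$-Lipschitz, with $\cos\theta=\nu/L<1$. Suppose also that the step-sizes occupy $N$ dyadic bands and that the largest one, $\mu$, is small. Under martingale gradient noise of size $\sigma$, the worst-case limit superior of the mean-square error has exact order $\sigma^2\mu N^{1+2\theta/\pi}$. The fourth moment has the square of this order. If the Jacobians are $\kappa$-Lipschitz for a fixed $\kappa$ and the local gradients vanish at equilibrium, the worst-case mean error has exact order $\kappa\sigma^2\mu N^{1/2+\theta/\pi}$. The lower bounds hold on every admissible network when $N\ge4$ and a fastest team has at least $N$ coordinates. They use bounded noise with periodic covariance and, for the second and fourth moments, a game that depends on $\mu$.

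***Index Terms*—** Multi-team game, diffusion learning, uncoordinated step-sizes, lower bounds, strong monotonicity

## 1. INTRODUCTION

Competing teams have little reason to agree on a learning rate. The m-ATC-ITC algorithm of Perng, Shashkov, Cai and Sayed [1] therefore gives each of $T$ teams its own step-size. With $\mu$ the largest step-size, their theorem bounds the limit superior of the first, second and fourth error moments by $O(\mu)$, $O(\mu)$ and $O(\mu^2)$. It assumes block diagonal dominance and a lower bound $\varepsilon_{\rm m}$ on the step-size ratios. We ask how far these restrictions can be relaxed, and what the hidden constants must then be.

The two-team analysis in [2] uses strong monotonicity and a common step-size. The bias caused by the topology is computed in [3] for two-team quadratic zero-sum games. Local convergence with unequal learning rates is studied in [4], and the multi-timescale results in [5], [6] give upper bounds for coordinated schedules. To our knowledge, the sharp dependence of the error on the number of timescales has not been determined.

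Our contributions, under the restrictions in the abstract, are as follows: (1) We prove all three moment bounds for strongly monotone games, with no ratio condition and no diagonal dominance. The error is amplified by at most $N^{1/2+\theta/\pi}$, where $N\le\min\{T,1+\log_2(1/\varepsilon_{\rm m})\}$. (2) We construct games that attain this factor, with no logarithmic gap. (3) We show that a factor $N^{1/2}$ is unavoidable even under all the assumptions of [1].

Several ideas come from earlier work. Nested partial equilibria are standard in multi-timescale analysis [6]. The closest result to Lemma 2 is Feischl's $O(N^{1/2-\delta})$ bound on the $LU$ factors of inf-sup stable matrices [7], whereas we need the exact exponent for nonlinear monotone maps. Our proof combines the classical conjugate-function argument with multipliers in the spirit of [8]. Lemma 3 adapts Campanato's mean-oscillation method [9]. Pairing a lacunary diagonal with a Toeplitz matrix goes back to McIntosh [10]. The conversion of noise into bias by a nonlinearity is studied in [11], [12].

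## 2. NETWORK MODEL AND ALGORITHMS

### 2.1. Game formulation

There are $K$ agents, divided into teams $\mathcal N^{(1)},\dots,\mathcal N^{(T)}$. Team $t$ controls the block $x^{(t)}\in\mathbb R^{M_t}$ of $x$ and minimizes $J^{(t)}=\sum_{k\in\mathcal N^{(t)}}p_k^{(t)}J_k^{(t)}$ over that block. The game gradient is
$$F(x)=\mathrm{col}\{\nabla_tJ^{(t)}(x)\}_{t\in[T]}.$$

### 2.2. The m-ATC-ITC algorithm

Agent $k\in\mathcal N^{(t)}$ stores a copy $x_{k,i}$ of all strategies, with a deterministic initial value. It has noisy access to $g_k^{(t)}=\nabla_tJ_k^{(t)}$. For each $\tau\ne t$, it also has noisy access to $g_k^{(\tau)}=\nabla_\tau J_\ell^{(\tau)}$ for some $\ell\in\mathcal N^{(\tau)}$. The algorithm of [1] is
$$\begin{aligned}
\hat x_{k,i}^{(\tau)}&=x_{k,i}^{(\tau)}-\mu^{(\tau)}\big(g_k^{(\tau)}(x_{k,i})+s_{k,i+1}^{(\tau)}\big),&&\tau\in[T],\\
x_{k,i+1}^{(t)}&=\sum_{\ell\in\mathcal N^{(t)}}a^{(t)}_{\ell k}\hat x^{(t)}_{\ell,i},\\
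x_{k,i+1}^{(\tau)}&=\sum_{\ell\in\mathcal N^{(t)}}c^{(tt)}_{\ell k}\hat x^{(\tau)}_{\ell,i}+\sum_{\ell\in\mathcal N^{(\tau)}}c^{(\tau t)}_{\ell k}x^{(\tau)}_{\ell,i+1},&&\tau\ne t.
\end{aligned}$$
The weights are nonnegative and form the matrices $A^{(t)}$ and $C^{(\tau t)}$.

**Assumption 1** (Network structure, as in [1])**.** *Each $A^{(t)}$ is left-stochastic and primitive, and $p^{(t)}$ is its Perron probability vector. Each $C^{(tt)}$ is irreducible. For $\tau\neq t$, $C^{(\tau t)}\ne0$ and $[C^{(tt)};C^{(\tau t)}]$ is left-stochastic.*

**Definition 1** (Timescales)**.** *Let $\mu=\max_t\mu^{(t)}$, where all $\mu^{(t)}>0$. A band is an interval $(2^{-j-1}\mu,2^{-j}\mu]$, $j\ge0$, that contains a step-size. The number of bands is $N$, and their upper endpoints are $\lambda_1<\dots<\lambda_N=\mu$.*

Thus $\lambda_{m+1}\ge2\lambda_m$. Let $D=\mathrm{blkdiag}\{\mu^{(t)}I_{M_t}\}$. Let $\Pi_m$ be the coordinate projection onto the teams in band $m$, and define $\Pi_{\le m}$, $\Pi_{\ge m}$ and $\Pi_{>m}$ accordingly.

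## 3. THEORETICAL ANALYSIS

### 3.1. Assumptions of the game

We rescale the losses and step-sizes so that $L=1$.

**Assumption 2** (Loss functions)**.** *Each $g_k^{(\tau)}$ is $\delta$-Lipschitz. For some $\nu=\cos\theta$ with $0<\theta<\pi/2$,*
$$\langle F(x)-F(x'),x-x'\rangle\ge\nu\|x-x'\|^2,\qquad\|F(x)-F(x')\|\le\|x-x'\|.\tag{1}$$

The Nash equilibrium is then the unique zero of $F$. We place it at the origin, so $x_{k,i}$ is the error of agent $k$. Stack the iterates, local gradients and noises into $X_i$, $G(X_i)$ and $S_i$. Put $G^\star=G(0)$ and
$$s_i=\mathrm{col}\Big\{\sum_{k\in\mathcal N^{(t)}}p_k^{(t)}s_{k,i}^{(t)}\Big\}_{t\in[T]},\qquad\gamma=\frac12+\frac\theta\pi .$$

**Assumption 3** (Gradient noise)**.** *With $\mathcal F_i$ denoting the past, $\mathbb E[S_{i+1}|\mathcal F_i]=0$ and*
$$\mathbb E[\|s_{i+1}\|^4|\mathcal F_i]^{1/4}\le\sigma+\beta\|X_i\|,\qquad\mathbb E[\|S_{i+1}\|^4|\mathcal F_i]^{1/4}\le\bar\sigma+\beta\|X_i\|.$$

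Like Assumption 5 of [1], this allows the noise covariance to vary with time. The next assumption is used only where stated.

**Assumption 4** (Smooth Jacobians)**.** *The Jacobians of $F$ and of all $g_k^{(\tau)}$ are $\kappa$-Lipschitz.*

Positive constants $c,C$ depend only on $\theta$. Constants $B,\mu_0$ may also depend on the network and on upper bounds for $\delta,\beta,\sigma,\bar\sigma,\|G^\star\|$. None of them depends on the step-sizes or on $\kappa$. We always take $\mu\le\nu/4$. For a random sequence $v$, write
$$[v]_q=\limsup_{i\to\infty}(\mathbb E\|v_i\|^q)^{1/q},$$
and omit $q$ when $v$ is deterministic. This seminorm is invariant under time shifts.

### 3.2. Main results

Define the centroid by $y_i^{(t)}=\sum_{k\in\mathcal N^{(t)}}p_k^{(t)}x^{(t)}_{k,i}$, and let $E_i$ stack the differences $x_{k,i}-y_i$.

**Lemma 1** (Error recursion)**.** *Under Assumptions 1 and 2,*
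$$y_{i+1}=y_i-D\big(F(y_i)+d_i+s_{i+1}\big),\qquad\|d_i\|\le B\|E_i\|,\tag{2}$$
$$E_{i+1}=\mathcal R\big(E_i-\mathcal M(G(X_i)+S_{i+1})\big).\tag{3}$$
*Here $\|\mathcal M\|=\mu$, and $\mathcal R$ is determined by the network and has spectral radius below one.*

*Proof.* The copies of block $\tau$ at time $i+1$ are obtained from the $\hat x^{(\tau)}_{k,i}$ by a row-stochastic, block-triangular matrix $\mathcal P_\tau$. Its diagonal blocks are $A^{(\tau)\mathsf T}$ and the $C^{(tt)\mathsf T}$ for $t\neq\tau$. The latter are irreducible and substochastic, with some row sum below one. Hence $1$ is a simple eigenvalue of $\mathcal P_\tau$, and all others lie inside the unit disc. The left eigenvector $\pi_\tau$ is $p^{(\tau)}$ padded with zeros.

Multiplying by $\pi_\tau^{\mathsf T}$ gives (2), with
$$d_i^{(t)}=\sum_{k\in\mathcal N^{(t)}}p_k^{(t)}\big(g_k^{(t)}(x_{k,i})-g_k^{(t)}(y_i)\big).$$
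Subtracting the centroid gives (3), where $\mathcal R$ has blocks $(\mathcal P_\tau-\mathbf 1\pi_\tau^{\mathsf T})\otimes I$ and $\mathcal M$ is the diagonal matrix of step-sizes. □

Lemmas 2 and 3 apply to any map $F$ that satisfies (1) and $F(0)=0$. For $0\le m\le N$, define the *partial equilibrium* $x^{[m]}$ by
$$\Pi_{\le m}x^{[m]}=\Pi_{\le m}x,\qquad\Pi_{>m}F(x^{[m]})=0.$$
It exists and is unique by (1). In particular, $x^{[0]}=0$ and $x^{[N]}=x$. For any $w$, split $\langle F(x^{[m]})-F(w),x^{[m]}-w\rangle$ along $\Pi_{\le m}$ and $\Pi_{>m}$. Then (1) gives
$$\nu\|x^{[m]}-w\|\le\|\Pi_{\le m}(x-w)\|+\|\Pi_{>m}F(w)\|.\tag{4}$$

**Lemma 2** (Accumulation across timescales)**.** *For every $x$,*
$$\|x\|^2\le CN^{2\theta/\pi}\sum_{m=1}^N\|x^{[m]}-x^{[m-1]}\|^2.$$

*Proof.* Put $u_m=x^{[m]}-x^{[m-1]}$ and $v_m=F(x^{[m]})-F(x^{[m-1]})$, extended by zero outside $[N]$. Let $Q=\sum_m\|u_m\|^2$. The vector $u_l$ is supported on bands $\ge l$, and $v_m$ on bands $\le m$. So $\langle v_m,u_l\rangle=0$ for $l>m$.

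For $\zeta$ on the unit circle with argument $\omega\in[-\pi,\pi]$, define
$$\hat u=\sum_mu_m\zeta^m,\quad\hat v=\sum_mv_m\zeta^m,\quad\Gamma=\sum_{m,l}\langle v_m,u_l\rangle\zeta^{m-l},\quad\mathcal E=\tfrac12(\|\hat u\|^2+\|\hat v\|^2).$$
Then $|\Gamma|\le\mathcal E$. Moreover, $\Gamma$ is a polynomial in $\zeta$ whose constant term satisfies $0\le\Gamma_0\le Q$. Integrals below use the measure $d\omega/2\pi$.

*Step 1: monotonicity.* Let $u_I,v_I$ be the sums over an integer interval $I$. These telescope, so (1) gives $\langle v_I,u_I\rangle\ge\frac\nu2(\|u_I\|^2+\|v_I\|^2)$. Summing over all intervals of length $n$ yields
$$\int\Phi_n(\operatorname{Re}\Gamma-\nu\mathcal E)\ge0,\qquad\Phi_n=\sum_{j\in\mathbb Z}(n-|j|)_+\zeta^j.\tag{5}$$

*Step 2: a multiplier.* Fix $n\ge1$. Put $a=1-2\theta/\pi$, $\rho=1-1/n$ and $\chi=(1-\rho\zeta)^{-a}=\sum_{j\ge0}\chi_j\zeta^j$. The $\chi_j$ are the moments of $\rho$ times a $\mathrm{Beta}(a,1-a)$ variable. They therefore form a convex sequence that decays geometrically.

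The function $W=\operatorname{Re}\chi$ has Fourier coefficients $w_0=\chi_0$ and $w_{\pm j}=\chi_j/2$, again convex in $j\ge0$. Hence $W=\sum_{j\ge1}(w_{j-1}-2w_j+w_{j+1})\Phi_j$ has nonnegative coefficients, and (5) holds with $W$ in place of $\Phi_n$.

Let $\psi=\arg\chi$, so that $|\psi|\le\pi/2-\theta$. Analyticity gives
$$\Gamma_0=\operatorname{Re}\int\chi\Gamma=\int W(\operatorname{Re}\Gamma-\tan\psi\operatorname{Im}\Gamma).$$
Therefore
$$\begin{aligned}
\cos\theta\int W\mathcal E\le\int W\operatorname{Re}\Gamma
&=\Gamma_0\sin^2\theta+\int W\big(\cos^2\theta\operatorname{Re}\Gamma+\sin^2\theta\tan\psi\operatorname{Im}\Gamma\big)\\
&\le Q+\int W\mathcal E\sqrt{\cos^4\theta+\sin^4\theta\tan^2\psi}.
\end{aligned}$$
Since $|\tan\psi|\le\cot\theta$, the square root never exceeds $\cos\theta$.

On $|\omega|\le\pi/n$ we have $|\psi|\le a\arctan\pi$ and $|1-\rho\zeta|\le(1+\pi)/n$. On that arc the square root is at most $\cos\theta-c$, and $W\ge cn^a$. It follows that
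$$\int_{|\omega|\le\pi/n}\|\hat u\|^2\le CQn^{-a}\qquad\text{for all }n\ge1.$$

*Step 3: summation.* At least $N$ intervals of length $2N$ contain $[N]$. Also $\Phi_{2N}\le\min\{4N^2,\pi^2/\omega^2\}$. A dyadic decomposition in $\omega$ gives
$$N\|x\|^2\le\sum_{|I|=2N}\|u_I\|^2=\int\Phi_{2N}\|\hat u\|^2\le CQ\sum_{1\le2^j\le2N}2^{j(2-a)}\le CQN^{2-a}.$$
Dividing by $N$ proves the lemma. □

**Lemma 3** (Gain under forcing)**.** *Let $q\ge2$, let $y_0$ and all $f_i$ lie in $L^q$, and suppose*
$$y_{i+1}=y_i-D(F(y_i)-f_i).\tag{6}$$
*Then $[y]_q\le CN^\gamma[f]_q$.*

*Proof.* We may assume $[f]_q<\infty$. Let $\tilde y,\tilde f$ be the differences between two solutions of (6) and between their forcings. Put $W_i=\|D^{-1/2}\tilde y_i\|^2$. Expanding the square and using (1) and $\mu\le\nu/4$ gives
$$W_{i+1}\le W_i-\nu\|\tilde y_i\|^2+(3/\nu)\|\tilde f_i\|^2.\tag{7}$$
Since $\|\tilde y_i\|^2\ge\lambda_1W_i/2$, comparison with the zero solution shows that $[y]_q<\infty$. Hence
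$$\Omega=\sup_{1\le r\le h}\Big[\Big(\frac1h\sum_{j=i-h}^{i-1}\|y_j-y_{j-r}\|^2\Big)^{1/2}\Big]_q$$
is finite. Put $R=\Omega+[f]_q$ and $v_i=F(y_i)-f_i$.

*Step 1: each band moves little on its own timescale.* For any sequence $v$, let $\bar v_i^h$ be its mean over the window $\{i-h,\dots,i-1\}$. Let $\mathrm{osc}_h(v)_i$ be its root-mean-square deviation from that mean. We have
$$\mathrm{osc}_h(v)^2=h^{-2}\sum_{j<l}\|v_j-v_l\|^2,$$
with $j,l$ in the window. This gives $[\mathrm{osc}_h(y)]_q\le\Omega$ and, as $F$ is $1$-Lipschitz, $[\mathrm{osc}_h(v)]_q\le R$. The mean over a subwindow of at least half the length differs from the full mean by at most $\sqrt2\,\mathrm{osc}_h$.

Let $h_m=\lceil1/\lambda_m\rceil$. Summing (6) gives $y_j-y_{j-h}=-hD\bar v_j^h$. In particular,
$$\|\Pi_{\ge m}\bar v_j^{h_m}\|\le2\|y_j-y_{j-h_m}\|.$$
For $i-h_m\le j<i$ we also have $\|\bar v_j^{h_m}-\bar v_i^{h_m}\|\le2\sqrt2\,\mathrm{osc}_{2h_m}(v)_i$. Averaging over these $j$ yields
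$$[\Pi_{\ge m}\bar v^{h_m}]_q\le CR.\tag{8}$$
For $r\le h_m$, repeated doubling of the window gives $[\bar v^r-\bar v^{h_m}]_q\le CR(1+\log(h_m/r))$. Hence
$$[\Pi_m(y_i-y_{i-r})]_q\le CR\lambda_mr\Big(1+\log\frac{h_m}r\Big)\le CR(\lambda_mr)^{3/4}.\tag{9}$$

*Step 2: $R\le C[f]_q$.* Fix $r\le h$ and $\eta\in(0,1)$. Apply (7) to $\tilde y_i=y_i-y_{i-r}$, and let $W_i'$ be the part of $W_i$ that comes from bands with $\lambda_mh\le\eta$. By (9),
$$[W']_{q/2}\le CR^2h\sum_{\lambda_mh\le\eta}(\lambda_mh)^{1/2}\le CR^2h\sqrt\eta.$$
The remaining bands give $\|\tilde y_i\|^2\ge\frac{\eta}{2h}(W_i-W'_i)$. Thus
$$W_{i+1}\le\Big(1-\frac{\nu\eta}{2h}\Big)W_i+\frac{\nu\eta}{2h}W_i'+C\|\tilde f_i\|^2,$$
so $[W]_{q/2}\le Ch(\sqrt\eta R^2+[f]_q^2/\eta)$.

Now sum (7) over a window of length $h$, divide by $h$, and take the supremum over $r\le h$. This gives
$$\Omega^2\le C\big(\sqrt\eta R^2+[f]_q^2/\eta\big).$$
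A small $\eta$, depending only on $\theta$, yields $R\le C[f]_q$.

*Step 3: each timescale contributes at most $CR$.* Let $w_i=\bar y_i^{h_m}$. Since $\|F(w_i)-\bar v_i^{h_m}\|\le\mathrm{osc}_{h_m}(y)_i+\|\bar f_i^{h_m}\|$, (8) gives $[\Pi_{\ge m}F(w)]_q\le CR$. Averaging (9) over $r\le h_m$ gives
$$[\Pi_{\le m}(y-w)]_q\le CR\sum_{l\le m}(\lambda_lh_m)^{3/4}\le CR.$$
Apply (4) at levels $m$ and $m-1$ to obtain $[y^{[m]}-y^{[m-1]}]_q\le CR$. Lemma 2 and the triangle inequality in $L^{q/2}$ now give $[y]_q^2\le CN^{1+2\theta/\pi}R^2$. □

**Lemma 4** (Linear response to noise)**.** *Let the linear map $H$ satisfy (1), and let $s_i$ be martingale differences in $L^4$. If $u_0=0$ and $u_{i+1}=(I-DH)u_i-Ds_{i+1}$, then $[u]_4\le C\sqrt\mu\,[s]_4$.*

*Proof.* Put $\Lambda=D^{1/2}HD^{1/2}$. Each $\zeta$ in its numerical range satisfies $|\zeta|\le\mu$ and $\operatorname{Re}\zeta\ge\nu|\zeta|$, so $|1-\zeta|^2\le1-\nu|\zeta|$. By [13], the norm of a polynomial in a matrix is at most $1+\sqrt2$ times its maximum modulus on the numerical range. With $\epsilon_j=\min\{\mu,1/(j+1)\}$, this gives
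$$\|(I-\Lambda)^j\|\le C,\qquad\|\Lambda(I-\Lambda)^j\|\le C\epsilon_j.$$
Since $\nu\|D^{1/2}x\|^2\le\|\Lambda x\|\|x\|$, we get $\|D^{1/2}(I-\Lambda)^j\|^2\le C\epsilon_j$. The same holds for $\Lambda^{\mathsf T}$. Splitting the power into two halves gives
$$\|(I-DH)^jD\|=\|D^{1/2}(I-\Lambda)^jD^{1/2}\|\le C\epsilon_j.$$
For martingale differences $\xi_j$ in a Hilbert space, Burkholder's inequality [14] implies $\|\sum_j\xi_j\|_{L^4}^2\le9\sum_j\|\xi_j\|_{L^4}^2$. The claim follows because $\sum_j\epsilon_j^2\le C\mu$. □

For sequences indexed by $\mathbb Z$ that vanish in the distant past, the same proofs give Lemmas 3 and 4 with $\sup_i$ in place of $\limsup_i$.

**Theorem 1** (Stability of error moments)**.** *Under Assumptions 1–3, for arbitrary step-sizes with $\mu\le\mu_0$ and every agent $k$,*
$$[x_k]_2\le[x_k]_4\le C\sigma\sqrt\mu\,N^\gamma+B\mu.\tag{10}$$
*If Assumption 4 also holds, then*
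$$[\mathbb Ex_k]\le C\kappa\sigma^2\mu N^\gamma+B\mu\|G^\star\|+B(1+\kappa)^3\mu^{3/2}.\tag{11}$$

*Proof.* Take $u$ from Lemma 4 with $H=I$. By (2), $y-u$ solves (6) with
$$f_i=F(y_i-u_i)-F(y_i)+u_i-d_i,\qquad\|f_i\|\le2\|u_i\|+B\|E_i\|.$$

We first check that $[X]_4$ is finite. Let $\Xi_n=\max_{i\le n}\|X_i\|_{L^4}$. Encode the initial value by $f_{-1}=D^{-1}y_0$, and switch off the forcing and noise after time $n$. The supremum versions of Lemmas 3 and 4, together with (3) and $N\le T$, give $\Xi_n\le\Xi_*+B\sqrt\mu\,\Xi_n$ with $\Xi_*$ independent of $n$. For small $\mu_0$, the sequence $\Xi_n$ is therefore bounded.

The limit superior versions and (3) now give
$$[y]_4\le CN^\gamma\big(\sqrt\mu(\sigma+\beta[X]_4)+B[E]_4\big),\qquad[E]_4\le B\mu(1+[X]_4).$$
Since $[X]_4\le\sqrt K[y]_4+[E]_4$, we obtain $[X]_4\le B\sqrt\mu$ and $[E]_4\le B\mu$. Substituting these back proves (10).

Now let Assumption 4 hold. Then $d_i$ is a fixed linear function of $E_i$, up to an error of at most $B\kappa\|X_i\|\|E_i\|$. Taking expectations in (3) therefore gives
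$$[\mathbb EE]\le B\mu(\|G^\star\|+\sqrt\mu),\qquad[\mathbb Ed]\le B\mu\|G^\star\|+B(1+\kappa)\mu^{3/2}.\tag{12}$$
Let $H$ be the Jacobian of $F$ at $0$, and take $u$ from Lemma 4 with this $H$. Then $y-u$ solves (6) for the map $H$, with forcing of norm at most $\kappa\|y_i\|^2+\|d_i\|$. Lemma 3 with $q=2$ gives
$$[y]_2\le C\sigma\sqrt\mu+B(1+\kappa)\mu.\tag{13}$$
Finally, $\mathbb Ey$ also solves (6) for the map $H$, so $[\mathbb Ey]\le CN^\gamma(\kappa[y]_2^2+[\mathbb Ed])$. With (12) and (13), this proves (11). □

## 4. A WORST-CASE GAME

In the example below, only the fastest team receives noise. A nonlinear coupling turns its covariance into a force on the slower teams. The force excites one timescale after another, timed so that the responses add up at a single instant.

**Theorem 2** (Matching lower bounds)**.** *Fix $\theta\in(0,\pi/2)$, $\sigma>0$ and a network satisfying Assumption 1. Take any step-sizes with $\mu\le\mu_0$ and $N\ge4$, and suppose a team with step-size $\mu$ has dimension at least $N$. There is $c_0=c_0(\theta)>0$ with the following property. For each $0<\kappa\le c_0/(\sigma\sqrt\mu)$, some game and bounded noise satisfy Assumptions 2–4, with $\delta=1$, $\beta=0$ and $G^\star=0$, and every agent has*
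$$[\mathbb Ex_k]\ge c\kappa\sigma^2\mu N^\gamma-B(1+\kappa)\mu^{3/2}.\tag{14}$$
*In particular, for $\kappa=c_0/(\sigma\sqrt\mu)$,*
$$[x_k]_4\ge[x_k]_2\ge c\sigma\sqrt\mu\,N^\gamma-B\mu.\tag{15}$$
*Here $B$ and $\mu_0$ depend only on $\theta$, $\sigma$ and the network.*

*Proof.* Let $n=\lfloor(N-1)/3\rfloor\ge N/6$. Choose one scalar coordinate from each of the bands $1,\dots,3n$. Collect them in $w\in\mathbb R^{3n}$, with step-size matrix $D_0$. Choose coordinates $z=(z^0,z')\in\mathbb R\times\mathbb R^{3n}$ in the given fastest team. Put $\alpha=\theta/\pi$, $b=(1+\nu)/2$ and $\epsilon=(1-\nu)/2$.

*Step 1: the interaction matrix.* Let $P$ be the Fejér mean of $(1-\zeta)^{-\alpha}$:
$$P(\zeta)=\sum_{j=0}^n\Big(1-\frac j{n+1}\Big)\frac{\alpha(\alpha+1)\cdots(\alpha+j-1)}{j!}\zeta^j.$$
The second factor in each coefficient lies in $[0,1]$ and has order $(j+1)^{\alpha-1}$. Hence $P(1)\ge cn^\alpha$. Since $\alpha<1/2$, the squares of the coefficients sum to at most $C$.

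On the unit circle, $(1-\zeta)^{-\alpha}$ lies in the convex cone $|\arg|\le\theta/2$. The Fejér kernel is nonnegative, so $P$ lies in that cone too. Thus $\operatorname{Re}P\ge0$ and $\operatorname{Re}(P^2)\ge\nu|P|^2$, which imply
$$\operatorname{Re}[(1+P)(b+P)]\ge\nu|1+P|^2+\epsilon,\qquad|b+P|^2\le|1+P|^2-\epsilon.$$

Let $Z$ be the cyclic shift $e_m\mapsto e_{m+1}$ on $\mathbb R^{3n}$. Define the commuting circulant matrices
$$V=I+P(Z),\qquad U=bI+P(Z)^{\mathsf T},\qquad H=UV^{-1}.$$
Fourier diagonalization gives $\|V^{-1}\|\le1$ and, for all $v$,
$$\langle Uv,Vv\rangle\ge\nu\|Vv\|^2+\epsilon\|v\|^2,\qquad\|Uv\|^2\le\|Vv\|^2-\epsilon\|v\|^2.\tag{16}$$
In particular, $H$ satisfies (1).

*Step 2: the game.* For a small $\eta=\eta(\theta)>0$, set
$$F(w,z)=\big(Hw-\eta V^{-\mathsf T}r(z),\ bz\big),\qquad r(z)=\frac{\kappa z^0z'}{\sqrt{1+\kappa^2\|z\|^2}}.$$
On all unused coordinates, let $F$ be multiplication by $b$. This is a game gradient, because the coordinates of $w$ belong to distinct teams, none of which owns $z$. Each team's loss is obtained by integrating in its own variables. Give every agent its team's loss.

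By scaling from $\kappa=1$, the map $r$ is $C$-Lipschitz and its Jacobian is $C\kappa$-Lipschitz, in any dimension. Also
$$\|r(z)-\kappa z^0z'\|\le\kappa^3\|z\|^4.\tag{17}$$
Consider two points with difference $\tilde x=(Vv,\tilde z)$, and let $\tilde F$ be the difference of their images. Using (16) and $\|V^{-1}U\|\le1$,
$$\begin{aligned}
\langle\tilde F,\tilde x\rangle-\nu\|\tilde x\|^2&\ge\epsilon(\|v\|^2+\|\tilde z\|^2)-C\eta\|v\|\|\tilde z\|,\\
\|\tilde x\|^2-\|\tilde F\|^2&\ge\epsilon(\|v\|^2+\|\tilde z\|^2)-C\eta\|v\|\|\tilde z\|-C\eta^2\|\tilde z\|^2.
\end{aligned}$$
For small $\eta$, Assumptions 2 and 4 hold with the prescribed $\nu$ and $\kappa$.

*Step 3: a large response to a bounded force.* Fix a smooth function $\phi$ with $\phi(t)=t$ on $[-1,1]$ and $\phi=0$ outside $[-2,2]$. Put $\phi_m(i)=\phi(\lambda_mi)/\lambda_m$, and let $\Delta$ be the forward difference in $i$. With sums over $n<m\le2n$, define for $i\in\mathbb Z$
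$$\begin{aligned}
w_i^\circ&=\sum_m\big(\Delta\phi_m(i)\,Ve_m-\phi_m(i)\,D_0Ue_m\big),\\
f_i&=\sum_m\big(\Delta^2\phi_m(i)\,D_0^{-1}Ve_m-\phi_m(i)\,HD_0Ue_m\big).
\end{aligned}$$
Since $HV=U$, we have $w^\circ_{i+1}=w^\circ_i-D_0(Hw^\circ_i-f_i)$. The entries of $w_0^\circ=\sum_mVe_m$ sum to $n(1+P(1))$. Therefore
$$\|w^\circ_0\|\ge nP(1)/\sqrt{3n}\ge cN^\gamma.\tag{18}$$

The vector $Ve_m$ is supported on $\{m,\dots,m+n\}$, and $Ue_m$ on $\{m-n,\dots,m\}$. Their entries lie in $[0,2]$. Thus
$$\|D_0^{-1}Ve_m\|_1\le8/\lambda_m,\qquad\|D_0Ue_m\|_1\le4\lambda_m.$$
Put $\check f_i=V^{\mathsf T}f_i$. The matrix $V^{\mathsf T}$ commutes with $H$, and its columns have Euclidean norm at most $C$. Hence
$$\|\check f_i\|\le C\sum_m\big(|\Delta^2\phi_m(i)|/\lambda_m+\lambda_m|\phi_m(i)|\big)\le C.$$
To justify the last step, note that the first summand is bounded and vanishes unless $1/2\le\lambda_m|i|\le3$. The second is at most $C\lambda_m|i|$ and vanishes unless $\lambda_m|i|\le2$. Both sums are bounded because $\lambda_{m+1}\ge2\lambda_m$.

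Likewise, $|\Delta^3\phi_m|\le C\lambda_m^2$ and $|\Delta\phi_m|\le C$ give $\|\Delta\check f_i\|\le C\sum_m\lambda_m\le C\mu$. All these sequences have finite support. We repeat them periodically, with gaps between the copies, and keep the same notation.

*Step 4: producing the force from noise.* Let $\rho=(1-b\mu)^2$. By Step 3, there is $C_1=C_1(\theta)$ such that
$$o_i=\frac{\check f_{i+1}-\rho\check f_i}{C_1\mu}$$
has norm at most one. With independent uniform signs $\xi_i$, let $s_{i+1}$ equal $(\sigma/\sqrt2)\,\xi_{i+1}(1,o_i)$ on the $z$ coordinates and zero elsewhere.

To realize this, add $s_{i+1}/p_k^{(t)}$ to the own-team gradient of one agent $k$ in the team $t$ that owns $z$. Set all other noises to zero. Assumption 3 holds with $\beta=0$ and $\bar\sigma=\sigma/p_k^{(t)}$.

Write $w_i,z_i$ for the corresponding coordinates of the centroid. Since the $z$ gradient is $bz$ for every teammate, $z_{i+1}=(1-b\mu)z_i-\mu s_{i+1}$ exactly. Hence $[z]_4\le C\sigma\sqrt\mu$, and
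$$\mathbb E[z^0_{i+1}z'_{i+1}]=\rho\,\mathbb E[z_i^0z_i']+\tfrac12\mu^2\sigma^2o_i.$$
The sequence $\mu\sigma^2\check f_i/(2C_1)$ obeys the same recursion, so its difference from $\mathbb E[z_i^0z'_i]$ tends to zero. With $A=\eta\kappa\sigma^2\mu/(2C_1)$, (17) gives
$$[\eta V^{-\mathsf T}\mathbb Er(z)-Af]\le C\kappa^3\sigma^4\mu^2.$$

By (2), $\mathbb Ew-Aw^\circ$ solves (6) for the map $H$ and the step-sizes $D_0$. By the last display and (12), its forcing has limit superior at most $C\kappa^3\sigma^4\mu^2+B(1+\kappa)\mu^{3/2}$. Lemma 3, (18) and periodicity give
$$[\mathbb Ew]\ge\kappa\sigma^2\mu N^\gamma(c-C\kappa^2\sigma^2\mu)-B(1+\kappa)\mu^{3/2}.$$
Choose $c_0$ so that the first parenthesis is at least $c/2$. Then (12) transfers the bound to every agent, which proves (14). Jensen's inequality gives (15). □

**Corollary 1** (Exact worst-case orders)**.** *In the setting of Theorem 2, fix bounds on $\delta,\beta,\bar\sigma,\|G^\star\|$ that admit its example. For small enough $\mu$, the suprema over games and noises satisfying Assumptions 2 and 3 are*
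$$\sup\,[x_k]_2^2=\Theta\big(\sigma^2\mu N^{1+2\theta/\pi}\big),\qquad\sup\,[x_k]_4^4=\Theta\big(\sigma^4\mu^2N^{2+4\theta/\pi}\big).$$
*If we also impose $G^\star=0$ and Assumption 4 with a fixed $\kappa>0$, then for small enough $\mu$,*
$$\sup\,[\mathbb Ex_k]=\Theta\big(\kappa\sigma^2\mu N^{1/2+\theta/\pi}\big).$$
*The implied constants depend only on $\theta$, and the thresholds on $\mu$ do not depend on the step-size ratios.*

*Proof.* In each case the remainders in Theorems 1 and 2 are of higher order in $\mu$. □

If only a ratio bound $\varepsilon_{\rm m}$ is prescribed, the largest possible $N$ is $\min\{T,1+\lfloor\log_2(1/\varepsilon_{\rm m})\rfloor\}$. It is attained by successively halving the step-size.

**Remark 1** (Diagonally dominant games)**.** Repeat the construction with $P=0$, so that $V=I$ and $H=bI$. Now $\|w_0^\circ\|=\sqrt n$, and a coordinatewise estimate bounds the gain of (6) by $\sqrt{3n}/b$. The same proof gives (14) and (15) with $N^{1/2}$ in place of $N^\gamma$.

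In this game each team's own Hessian is $bI$. The only couplings run from $z$ to $w$, and each has norm at most $C\eta$. The step-sizes of $w$ sum to at most $\mu$. For small $\eta$, both dominance conditions of [1, Assumption 4] therefore hold, as do its other assumptions. So even under those assumptions, the constant in the first-moment bound must grow at least like $\sqrt N$. Constants for the second and fourth moments that are uniform in $\kappa$ must grow at least like $N$ and $N^2$.

**Remark 2** (Two necessary features of the example)**.** By (13), a fixed $\kappa$ removes the factor involving $N$ from the leading term of the second moment. The game in (15) must therefore depend on $\mu$.

Next, apply (7) to (2), adding the noise term $\mu\mathbb E\|s_{i+1}\|^2$, and sum over $i$. The long-run time average of $\mathbb E\|y_i\|^2$ is then at most $C\sigma^2\mu+B\mu^2$. The amplification of the second moment thus consists of recurring peaks, and it cannot occur when that moment converges.

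## 5. CONCLUSIONS

For strongly monotone games and a small largest step-size, the moment bounds of m-ATC-ITC need neither diagonal dominance nor comparable step-sizes. Using $N$ timescales amplifies the peak error by at most a constant times $N^{1/2+\arccos(\nu/L)/\pi}$. This order is attained on every admissible network, provided $N\ge4$, a fastest team has at least $N$ coordinates, and the noise covariance may vary in time. We have not determined how the remaining constants depend on $\nu/L$.
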